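# DENSITY SMOOTHNESS PARAMETER ESTIMATION WITH GENERAL ADDITIVE NOISES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Besov smoothness parameter $s_p^*$ of a density from observations with additive noise. An estimator is pseudo-consistent if its lower limit equals $s_p^*$ almost surely. Zhao and Zhuang gave one for bounded, compactly supported densities with $0<s_p^*<r$, under a known noise whose Fourier transform has a polynomial lower bound. For every known noise, we determine the largest $r$ such that a pseudo-consistent estimator exists on all densities with $0<s_p^*<r$. For $p>1$ this $r$ can be infinite even when the transform vanishes outside a set of arbitrarily small measure. If the signal satisfies $\mathbb E\exp|X|^q<\infty$ for some $q>2$, no condition on the known noise is needed. A second, unknown noise may then be present, provided that its transform extends without zeros to the right half-plane, with prescribed growth. We show that the tail exponent, the absence of zeros and the presence of a growth bound are all needed.

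*Key words and phrases.* Smoothness parameter, deconvolution, spectral gaps, unknown noise, Besov spaces.

## 1. Introduction

The accuracy of a density estimator is governed by the smoothness of the density, which is rarely known. Data give only one-sided information about functionals of this kind [8]. The papers [9, 10] therefore study *pseudo-consistent* estimators of the Besov smoothness parameter $s_p^*$, whose lower limit equals $s_p^*$ almost surely. For piecewise-smooth densities they are strongly consistent and lead to a smoothness test [4]. These works use noise-free data.

Zhao and Zhuang [21] observe $Y=X+\varepsilon$, where the law $\mu$ of $\varepsilon$ is known and satisfies
$$|\widehat\mu(t)|\ge C(1+t^2)^{-d/2}\quad\text{for some }d\ge0. \tag{C}$$
Their Theorem 3.1 gives a pseudo-consistent wavelet estimator when the density of $X$ is bounded and compactly supported and $0<s_p^*<r$. Here $r$ is limited by the wavelet, and level $j$ uses $n\sim2^{j(4r+1)}$ observations. To our knowledge this is the strongest published result on the problem. It excludes Gaussian noise, uniform noise and any uncertainty about the noise.

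More is known about recovering the density itself. Zeros of $\widehat\mu$ are treated in [1, 7]. For compactly supported densities it suffices to know $\widehat\mu$ near the origin [16]. Unknown noise has been handled for parametric families [3, 19], for symmetric noise with restricted signals [5], and for multivariate signals with dependent coordinates [11].

We obtain the following results for all $1\le p\le\infty$.

- To every known noise we attach a number $r_p(\mu)\in[0,\infty]$. A pseudo-consistent estimator on all densities with $0<s_p^*<r$ exists **if and only if** $r\le r_p(\mu)$ (Theorem 3.1).
- We relate $r_p(\mu)$ to the intervals on which $\widehat\mu$ vanishes (Theorem 3.2). Under (C) it is infinite. For $p>1$ it can be infinite although $\widehat\mu$ vanishes outside a set of arbitrarily small measure, so that the density is far from identifiable.
- If $\mathbb E\exp|X|^q<\infty$ for some $q>2$, as in the setting of [21], the known noise may be arbitrary. An *unknown* noise from a nonparametric class may be added to it (Theorem 3.3). This class contains all convolutions of Gaussian, Laplace, gamma and stable laws.
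- Theorem 3.4 shows that three hypotheses of Theorem 3.3 are needed. Theorem 3.5 finds the minimax order $1/\log\log n$ for self-similar densities and unknown noises of polynomial growth, when the constants defining the classes are large enough.

The rest of this section fixes notation. Section 2 contains the lemmas, and Section 3 the main results.

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if $A\lesssim B\lesssim A$. Integrable functions are identified with measures. For a finite measure $m$, $\|m\|$ is its total variation and $\widehat m(t)=\int e^{-itx}m(dx)$. The *spectrum* of $m$ is the support of $\widehat m$.

Fix a real, even Schwartz function $\Psi$ with spectrum in $\{1/2\le|t|\le2\}$ and $\sum_{j\in\mathbb Z}\widehat\Psi(2^{-j}t)=1$ for $t\ne0$. Put
$$\Psi_j=2^j\Psi(2^j\cdot),\qquad D_jm=\Psi_j*m.$$
This is the translation-invariant counterpart of the wavelet projection at level $j$.

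**Lemma 1.1** ([20]). *Let $f\in L^1(\mathbb R)$, $s>0$ and $1\le p\le\infty$. Then $f\in B^s_{p,\infty}(\mathbb R)$ if and only if $\sup_{j\ge0}2^{js}\|D_jf\|_p<\infty$.*

The usual low-frequency term is finite here by Young's inequality. If $v$ has spectrum in $\{2^{j-1}\le|t|\le2^{j+1}\}$, then $v=(D_{j-1}+D_j+D_{j+1})v$, and Bernstein's inequalities give
$$\|v\|_\infty\lesssim2^{j/p}\|v\|_p,\qquad\|v\|_p\sim2^{-j}\|v'\|_p. \tag{1}$$
If laws $Q_n$ converge weakly to $Q$, then $D_jQ_n\to D_jQ$ in $L^p$. This follows from Skorokhod's representation, because $y\mapsto\Psi_j(\cdot-y)$ is bounded and continuous into $L^p$.

The letters $c,C$ denote positive constants that may vary between occurrences. We fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

## 2. Estimation of smoothness parameter

For $f\in L^1(\mathbb R)$ let $s_p^*(f)=\sup\{s>0:f\in B^s_{p,\infty}\}$, with $\sup\emptyset=0$. For nonnegative numbers put
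$$L_j(x)=\max\{0,-j^{-1}\log_2x\}\in[0,\infty],\qquad\sigma(a_j)=\liminf_{j\to\infty}L_j(a_j).$$
By Lemma 1.1,
$$s_p^*(f)=\sigma(\|D_jf\|_p). \tag{2}$$
We call $f$ *$p$-regular* if this lower limit is a limit. By (2), if two functions have different smoothness parameters, their sum has the smaller one.

**Lemma 2.1.** *Let $a_j,b_j\ge0$, let $|a_j-b_j|\le\delta_j$ for large $j$, and let $\sigma(\delta_j)\ge r$, where $0\le r\le\infty$. Then $r\wedge L_j(a_j)$ and $r\wedge L_j(b_j)$ have the same lower limit and the same upper limit.*

*Proof.* Let $0<s<r$. For large $j$, the numbers $\max\{a_j,2^{-js}\}$ and $\max\{b_j,2^{-js}\}$ are within a factor $2$ of each other. Hence $|s\wedge L_j(a_j)-s\wedge L_j(b_j)|\le1/j$. Let $j\to\infty$ and then $s\uparrow r$. The case $r=0$ is trivial. □

**Lemma 2.2.** (i) *For each $s>0$ there is a density $g_s$ on $[0,2]$ with $\|D_jg_s\|_p\sim2^{-js}$ for all $j\ge0$.*

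(ii) *Let $m\ge1$ and let $f\in C^{m-1}(\mathbb R)$ have compact support. Suppose that $f$ is $C^{m+1}$ on each closed interval of a finite partition and that $f^{(m)}$ has a jump. Then $f$ is $p$-regular and $s_p^*(f)=m+1/p$.*

*Proof.* For $\lambda>0$, the function $w=\Psi*x_+^{\lambda-1}$ has transform $\Gamma(\lambda)(it)^{-\lambda}\widehat\Psi(t)$, so it is a nonzero Schwartz function. The function $(1-\chi)x_+^{\lambda-1}$ is smooth, and its derivatives of order $N>\lambda$ lie in $L^p$. By homogeneity and (1), for every $N$,
$$D_j(\chi x_+^{\lambda-1})=2^{-j(\lambda-1)}w(2^j\cdot)+O(2^{-jN})\quad\text{in }L^p. \tag{3}$$
For (i), normalize $\chi x_+^{\lambda-1}$ with $\lambda=s+1-1/p$. Formula (3) handles large $j$. No $D_jg_s$ vanishes, because $\widehat g_s$ is entire.

For (ii), write $f=\sum_ic_i\chi(x-a_i)(x-a_i)_+^m+R$, where $a_i$ are the jump points and $R\in W_p^{m+1}$. By (3), the sum contributes a term of exact order $2^{-j(m+1/p)}$. By (1), $\|D_jR\|_p\lesssim2^{-j(m+1)}\|D_jR^{(m+1)}\|_p$. This is of smaller order, also for $p=1$, since $\|D_jv\|_1\to0$ for $v\in L^1$. □

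Let $Y_1,Y_2,\dots$ be i.i.d. copies of $X+\varepsilon$. Here $X$ has an unknown density $f$, and $\varepsilon$ is independent of $X$ with an arbitrary known law $\mu$. Define
$$r_p(\mu)=\inf\{s_p^*(h):h\in L^1(\mathbb R),\ h*\mu=0\},$$
$$c_{j,p}=\sup\{\|D_jm\|_p:\|m\|\le1,\ m*\mu=0\},$$
where $h$ and $m$ are real. Note that $s_p^*(0)=\infty$.

**Lemma 2.3.** $r_p(\mu)=\sigma(c_{j,p})$.

*Proof.* Formula (2) gives $r_p(\mu)\ge\sigma(c_{j,p})$. Let $0<s<r_p(\mu)$. The operators $2^{js}D_j$ from the Banach space $\{h\in L^1:h*\mu=0\}$ to $L^p$ are pointwise bounded, hence uniformly bounded. By mollification the same bound holds for measures. Thus $c_{j,p}\lesssim2^{-js}$. □

The next fact is known [13].

**Lemma 2.4.** *Every symmetric open set $O\ni0$ equals $\{\widehat\mu\ne0\}$ for some density $\mu$.*

*Proof.* Write $O=\bigcup_k(\xi_k-\delta_k,\xi_k+\delta_k)$ with $(-\delta_k,\delta_k)\subset O$. Let $\kappa$ be the Fejér density, so that $\widehat\kappa(t)=(1-|t|)_+$. Normalize $\sum_k2^{-k}(1+\cos\xi_kx)\,\delta_k\kappa(\delta_kx)$. □

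We now allow a second, unknown noise. Let $\mathbb H=\{\operatorname{Re}z>0\}$ and $\mathbb H_T=\{|z|\le T,\ \operatorname{Re}z\ge1/T\}$. Fix any function $G$ on $[1,\infty)$ such that $G(T)/T$ is nondecreasing and at least $1$. For integers $K\ge2$ define two classes of laws.

- $\mathcal P_K$ consists of the laws $P$ with mean zero and $\int e^{y|x|}P(dx)\le\exp\{K(1+y)^{2-1/K}\}$ for all $y\ge0$.
- $\mathcal N_K$ consists of the laws $\nu$ with $\widehat\nu=e^\Lambda$ on $(0,\infty)$, where $\Lambda$ is holomorphic on $\mathbb H$ and $|\Lambda|\le G(T^K)$ on $\mathbb H_T$ for all $T\ge2$.

Both classes increase with $K$. The union $\mathcal N=\bigcup_K\mathcal N_K$ contains the point masses. It is closed under convolution, since $G(T^{K+1})\ge2G(T^K)$ for $T\ge2$. If $\mathbb E\exp|X|^q<\infty$ for some $q>2$, then $X-\mathbb EX$ has its law in some $\mathcal P_K$, because $y|x|\le|x|^q+y^{q/(q-1)}$.

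The holomorphic extension in the next lemma is known [15, 18]. We also need its growth.

**Lemma 2.5.** *Let $\nu$ be infinitely divisible with a Lévy density $k$ such that $k(x)$ and $k(-x)$ are completely monotone on $(0,\infty)$. Then $\nu\in\mathcal N$, already for $G(T)=T$.*

*Proof.* For some $m\in\mathbb R$ and $v\ge0$,
$$\log\widehat\nu(t)=-imt-vt^2+\int(e^{-itx}-1+itxe^{-|x|})k(x)\,dx.$$
For $x>0$ write $k(x)=\int_{(0,\infty)}e^{-ux}\kappa(du)$. Since $\int_0^\infty(1-e^{-x})^2k(x)\,dx<\infty$, we have $\int u^{-1}(1+u)^{-2}\kappa(du)<\infty$. By Fubini's theorem, the positive half-line contributes the value at $z=t$ of
$$\int\frac{iz(iuz-1-2u)}{u(u+iz)(1+u)^2}\,\kappa(du).$$
On $\mathbb H_T$ we have $|u+iz|\ge1/T$, so $1+u\le1+T+|u+iz|\le3T^2|u+iz|$. The integral is therefore holomorphic on $\mathbb H$ and $O(T^4)$ on $\mathbb H_T$. The negative half-line is treated in the same way. □

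This covers the Gaussian, gamma, Laplace and stable laws. It also covers all extended generalized gamma convolutions, such as the Student, logistic and lognormal laws [2]. With $G(T)=e^T$, the class $\mathcal N$ also contains the Poisson laws.

Analytic continuation from a neighborhood of the origin was used for deconvolution in [11, 16], and Hadamard factorization in [11]. In the next lemma we use them to locate the complex zeros of the transform of the signal.

**Lemma 2.6.** *Let $K\ge2$ and $0<a\le1/2$. There are $C,S_0$, depending only on $K$ and $a$, with the following property. If $P,\tilde P\in\mathcal P_K$, $\nu,\tilde\nu\in\mathcal N_K$, $S\ge S_0$ and*
$$\big|\widehat{P*\nu}-\widehat{\tilde P*\tilde\nu}\big|\le\exp\{-G(S^{7K})^2\}\quad\text{on }[a,2a],$$
*then $\|D_j(P-\tilde P)\|_p\le C4^jS^{-1/(2K)}$ for all $j\ge0$ and $1\le p\le\infty$.*

*Proof.* Let $F,\tilde F$ be the transforms of $P,\tilde P$, and let $\Lambda,\tilde\Lambda$ be the exponents of $\nu,\tilde\nu$. Throughout, $S$ is large in terms of $K$ and $a$.

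*Step 1: the zeros.* The function $F$ is entire, with $|F(z)|\le\exp\{K(1+|z|)^{2-1/K}\}$ and $F(-\bar z)=\overline{F(z)}$. For real $y$, Jensen's inequality gives $F(iy)\ge1$. The law $P_y(du)=e^{yu}P(du)/F(iy)$ satisfies
$$\int|u|\,dP_y\le\log\int e^{|u|}dP_y\le K(2+|y|)^2.$$
Since $F(x+iy)/F(iy)=\widehat{P_y}(x)$, it follows that
$$|F(x+iy)|\ge1/2\quad\text{whenever }2K|x|(2+|y|)^2\le1. \tag{4}$$

In particular, the zeros $w$ of $F$, counted with multiplicity, satisfy $|w|\ge c$. By Jensen's formula at most $CR^{2-1/K}$ of them have $|w|\le R$. Hence
$$\sum|w|^{-2}\le C,\qquad\sum_{|w|\ge R}|w|^{-2}\le CR^{-1/K}. \tag{5}$$
As $F(0)=1$ and $F'(0)=0$, Hadamard's theorem gives $F(z)=\prod_wE(z/w)$, where $E(u)=(1-u)e^u$. We use the bounds $|E(u)|\le e^{|u|^2/2}$ for all $u$, and $|\log E(u)|\le|u|^2$ for $|u|\le1/2$. All of this applies to $\tilde F$ as well.

Choose $R\in[S,2S]$ at distance at least $c/S$ from the modulus of every zero of $F$. On $|z|=R$, each of the $O(S^2)$ factors with $|w|\le4S$ has modulus at least $e^{-CS}$. The remaining factors have a product of modulus at least $e^{-CS^2}$. Put
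$$\Omega=\{|z|<R,\ \operatorname{Re}z>S^{-3}\}.$$
Together with (4), these bounds give $|F|\ge e^{-CS^3}$ on $\partial\Omega$. Also by (4), every zero of $F$ or $\tilde F$ in $|z|<R$ lies in $\Omega$ or in its mirror image $\{-\bar z:z\in\Omega\}$.

*Step 2: propagation of smallness.* Put $M=G(S^{7K})\ge S^{14}$ and $\Delta=F-\tilde Fe^{\tilde\Lambda-\Lambda}$. Then $|\Delta|\le e^{CM}$ on $\mathbb H_{S^7}$ and $|\Delta|\le e^{M-M^2}$ on $[a,2a]$. The map
$$z(\zeta)=a\,\frac{1+(1-S^{-6})\zeta}{1-(1-S^{-6})\zeta}$$
sends the closed unit disc into $\mathbb H_{S^7}$ and $[0,1/3]$ into $[a,2a]$. For $z\in\overline\Omega$,
$$1-\Big|\frac{z-a}{z+a}\Big|\ge\frac{2a\operatorname{Re}z}{|z+a|^2}\ge2S^{-6},$$
so $z=z(\zeta)$ with $|\zeta|\le1-S^{-6}$.

Let $\omega$ be the harmonic measure of $[0,1/3]$ in the slit disc, extended by $1$ on the slit. It is at least $c$ on $|\zeta|\le1/2$. Comparison with $\log(1/|\zeta|)$ then gives $\omega(\zeta)\ge c(1-|\zeta|)$ on the whole disc. The two-constants theorem [17] yields, on $\overline\Omega$,
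$$\log|\Delta|\le(1-\omega)CM+\omega(M-M^2)\le CM-cS^{-6}M^2\le-S^{14}.$$
Thus $\Phi=\log(1-\Delta/F)=\log(\tilde Fe^{\tilde\Lambda-\Lambda}/F)$ has a single-valued branch near $\partial\Omega$, with $|\Phi|\le e^{-S^{13}}$ on $\partial\Omega$.

*Step 3: comparison of the zeros.* Let $\phi$ be holomorphic near $\overline\Omega$. The residue theorem and an integration by parts give
$$\sum_{\tilde w\in\Omega}\phi(\tilde w)-\sum_{w\in\Omega}\phi(w)=\frac1{2\pi i}\oint_{\partial\Omega}\phi\Phi'=-\frac1{2\pi i}\oint_{\partial\Omega}\phi'\Phi,$$
where $\tilde w$ runs over the zeros of $\tilde F$. For $|z|=4S$, take for $\phi(w)$ a branch of $\log E(z/w)$. Then $\phi'(w)=z^2/(w^2(w-z))$, so $|\phi'|\le8S^7$ on $\partial\Omega$.

Let $B(z)=\prod_{|w|<R}E(z/w)$, and define $\tilde B$ likewise. The last identity and the mirror symmetry give $|\tilde B/B-1|\le e^{-S^{12}}$ on $|z|=4S$. There $|B|\le e^{CS^2}$ by (5). By the maximum principle, $|\tilde B-B|\le e^{-S}$ on $|z|\le4S$.

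Write $F=B\Pi$ and $\tilde F=\tilde B\tilde\Pi$. For real $|t|\le S^{1/(2K)}$, (5) gives $|\log\Pi(t)|+|\log\tilde\Pi(t)|\le Ct^2S^{-1/K}$. Since $F-\tilde F=F(1-\tilde\Pi/\Pi)+(B-\tilde B)\tilde\Pi$ and $|F(t)|\le1$,
$$|F(t)-\tilde F(t)|\le C(1+t^2)S^{-1/K}.$$
For larger real $|t|$ this bound is trivial.

*Step 4: conclusion.* Fourier inversion gives $|D_j(P-\tilde P)(x)|\le C8^jS^{-1/K}$. The fourth moments of $P$ and $\tilde P$ are bounded, so also $|D_j(P-\tilde P)(x)|\le C2^j(1+|x|)^{-4}$. The geometric mean of the two bounds is $C4^jS^{-1/(2K)}(1+|x|)^{-2}$, which proves the lemma. □

Suppose now that $Y_l$ has law $f*\mu*\nu$, with $\mu$ known and $\nu$ unknown. For each $K$ fix a weakly dense sequence in $\mathcal P_K\times\mathcal N_K$. Say that a pair $(Q,\pi)$ *fits* if
$$\Big|\widehat Q(t)\widehat\pi(t)\widehat\mu(t)-\frac1n\sum_{l=1}^ne^{-itY_l}\Big|<2n^{-1/3}\quad\text{for }t=\tfrac1n,\tfrac2n,\dots,1.$$
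Take the smallest $K$ whose sequence contains a fitting pair, and the first such pair in it. Let $P_n$ be its first component, with $P_n=\delta_0$ if no pair fits. This is a measurable function of $Y_1,\dots,Y_n$.

**Lemma 2.7.** *Let $Y_l$ have law $P*\mu*\nu$ with $P\in\mathcal P_K$ and $\nu\in\mathcal N_K$. There are $C,S_0,n_0$, depending only on $K,\mu,G$, such that for $n\ge n_0$ the following holds with probability at least $1-4ne^{-n^{1/3}/4}$:*
$$\|D_j(P_n-P)\|_p\le C4^jS^{-1/(2K)}$$
*for all $j\ge0$, all $p$, and all $S\ge S_0$ with $4G(S^{7K})^2\le\log n$.*

*Proof.* By Hoeffding's inequality, with the stated probability the empirical transform is within $n^{-1/3}$ of the true one at all $n$ grid points. Then $(P,\nu)$ fits. Fitting is an open condition, so the selected pair $(P_n,\nu_n)$ lies in $\mathcal P_K\times\mathcal N_K$.

Choose $a\le1/2$ with $|\widehat\mu|\ge1/2$ on $[0,2a]$. The transforms of $P_n*\nu_n$ and $P*\nu$ differ by at most $6n^{-1/3}$ at the grid points in $[a,2a]$. They are holomorphic and uniformly bounded near this interval, hence uniformly Lipschitz on it. For large $n$ they therefore differ by at most $n^{-1/4}$ on all of $[a,2a]$. Apply Lemma 2.6. □

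## 3. Main results and proofs

We begin with a known noise and arbitrary densities. The estimator uses Kolmogorov neighborhoods of the empirical law, as in [8], and lets the data choose the sample size for each level.

**Theorem 3.1.** *Let $\mu$ be any law on $\mathbb R$, let $1\le p\le\infty$, and let $Y_1,Y_2,\dots$ be i.i.d. with law $f*\mu$.*

(i) *There are estimators $\widehat s_n=\widehat s_n(Y_1,\dots,Y_n)$, depending only on $\mu$ and $p$, such that for every density $f$,*
$$\liminf_{n\to\infty}\widehat s_n=\min\{s_p^*(f),r_p(\mu)\}\quad\text{a.s.}$$
*If $f$ is $p$-regular, the lower limit is a limit.*

(ii) *If $r>r_p(\mu)$, there are densities $f_1,f_2$ with $f_1*\mu=f_2*\mu$ and $0<s_p^*(f_1)<s_p^*(f_2)<r$.*

*Consequently, for $0<r\le\infty$, a pseudo-consistent estimator on all densities with $0<s_p^*<r$ exists if and only if $r\le r_p(\mu)$.*

*Proof.* (i) Fix an $L^1$-dense sequence of densities. Let $\mathcal C_n$ consist of its members $Q$ for which the distribution function of $Q*\mu$ is at uniform distance less than $2n^{-1/3}$ from the empirical one. Put
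$$d_{j,n}=\sup_{Q,Q'\in\mathcal C_n}\|D_j(Q-Q')\|_p.$$
Starting from $n_0=0$, let $n_j$ be the first $n>n_{j-1}$ such that
$$\mathcal C_n\ne\emptyset\quad\text{and}\quad d_{j,n}\le2c_{j,p}+2^{-j^2}.$$
Let $Q_j$ be the first member of $\mathcal C_{n_j}$. Define
$$\widehat s_n=r_p(\mu)\wedge L_j(\|D_jQ_j\|_p)\quad\text{for }n_j\le n<n_{j+1},$$
and $\widehat s_n=0$ for $n<n_1$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely the empirical distribution function is within $n^{-1/3}$ of the true one for all large $n$. We work on this event. For large $n$, the density $f$ then lies in the $L^1$-closure of $\mathcal C_n$.

We claim that $\limsup_nd_{j,n}\le2c_{j,p}$ for each $j$. Take any $R_n,R_n'\in\mathcal C_n$. Both $R_n*\mu$ and $R'_n*\mu$ converge weakly to $f*\mu$. The inequality
$$R_n(|x|>2T)\,\mu([-T,T])\le(R_n*\mu)(|x|>T)$$
shows that $(R_n)$ is tight, and so is $(R'_n)$. Any subsequence has a further one along which they converge to laws $R,R'$ with $R*\mu=R'*\mu$. Along it,
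$$\|D_j(R_n-R_n')\|_p\to\|D_j(R-R')\|_p\le2c_{j,p}.$$
This proves the claim.

Hence every $n_j$ is finite. Since $n_j\ge j$, for large $j$ we have
$$\|D_j(Q_j-f)\|_p\le d_{j,n_j}\le2c_{j,p}+2^{-j^2}.$$
Lemmas 2.1 and 2.3 and formula (2) finish the proof of (i).

(ii) The definition of $r_p(\mu)$ supplies rough signed functions that the noise annihilates. To obtain densities, we need one with a smoother majorant. We get it by narrowing the spectrum.

Choose $r_p(\mu)<s'<s_1<r$ and $0<\epsilon<\min\{1,s_1-s'\}$. Put $s_2=s_1/(1-\epsilon)$ and $\lambda_j=2^{j(1-\epsilon)}$. By Lemma 2.3 there is an infinite set $J$ of positive integers, at mutual distances at least $3$, and measures $m_j$ with
$$\|m_j\|\le1,\qquad m_j*\mu=0,\qquad\|D_jm_j\|_p>2^{-js'}\qquad(j\in J).$$

Take a Schwartz function $V$ with spectrum in $[-1,1]$ and $\sum_k\widehat V(t-k)=1$. The multipliers $\widehat V(t/\lambda_j-k)$ split $D_jm_j$ into $O(2^{j\epsilon})$ nonzero pieces, each of $L^1$ norm $O(1)$. One piece has $L^p$ norm at least $c2^{-j(s'+\epsilon)}$. A multiple $v_j$ of that piece satisfies
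$$v_j*\mu=0,\qquad\|v_j\|_p=2^{-js_1},\qquad\|v_j\|_1\lesssim2^{-j(s_1-s'-\epsilon)}.$$
Its spectrum lies in $\{2^{j-1}\le|t|\le2^{j+1}\}$ and in some interval $[\xi_j-\lambda_j,\xi_j+\lambda_j]$.

Let $V_0$ be a Schwartz function with $\widehat V_0=1$ on $[-1,1]$. For large $C$, the function
$$W(x)=C\Big(\frac{\sin^2x}{x^2}+\frac{\sin^2(x+1)}{(x+1)^2}\Big)$$
dominates $|V_0|$. It is integrable and has spectrum in $[-2,2]$. Since $v_j=v_j*\big(e^{i\xi_jx}\lambda_jV_0(\lambda_jx)\big)$,
$$|v_j|\le w_j:=|v_j|*\big(\lambda_jW(\lambda_j\cdot)\big).$$
The function $w_j$ has spectrum in $[-2\lambda_j,2\lambda_j]$. Also $\|w_j\|_1\lesssim\|v_j\|_1$ and $\|w_j\|_p\lesssim2^{-js_1}=\lambda_j^{-s_2}$.

Let $u_j$ be the real or imaginary part of $v_j$, chosen so that $\|u_j\|_p\ge2^{-js_1-1}$. The series $h=\sum_Ju_j$ and $w=\sum_Jw_j$ converge in $L^1$, with $|h|\le w$, $h*\mu=0$ and $\int h=0$. We have $\|D_ih\|_p\lesssim2^{-is_1}$ for all $i \ge 0$ and $u_j=(D_{j-1}+D_j+D_{j+1})h$ for $j\in J$. Therefore $s_p^*(h)=s_1$. On the other hand,
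$$\|D_iw\|_p\lesssim\sum_{j:\ \lambda_j>2^{i-2}}\lambda_j^{-s_2}\lesssim2^{-is_2},$$
so $s_p^*(w)\ge s_2$.

Choose $s_1<s<\min\{s_2,r\}$ and put
$$f_1=\frac{g_s+w+h}{1+\|w\|_1},\qquad f_2=\frac{g_s+w}{1+\|w\|_1}.$$
These are densities with $f_1*\mu=f_2*\mu$, $s_p^*(f_1)=s_1$ and $s_p^*(f_2)=s$. □

To evaluate $r_p(\mu)$, let $U$ be the interior of $\{\widehat\mu=0\}$. Put $U_j=U\cap[2^{j-1},2^{j+1}]$. Let $|U_j|$ be its measure and $l_j$ the length of its longest interval, with $l_j=0$ if $U_j$ is empty.

**Theorem 3.2.** (i) *If $U$ is bounded, then $r_p(\mu)=\infty$ for all $p$. If $U$ is unbounded, then $r_1(\mu)=0$.*

(ii) *For $1<p\le\infty$,*
$$(1-1/p)\,\sigma(|U_j|)\le r_p(\mu)\le(1-1/p)\,\sigma(l_j),$$
*and every value in $[0,\infty]$ is attained by some noise. If $r_p(\mu)=\infty$ for one $p>1$, then this holds for all $p>1$.*

(iii) *For every $\eta>0$ there is a noise density $\mu$ whose spectrum has measure less than $\eta$, with $r_p(\mu)=\infty$ for all $p>1$.*

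*Proof.* By continuity, $m*\mu=0$ if and only if $\widehat m$ vanishes outside $U$. If $U$ is bounded, then $c_{j,p}=0$ for large $j$. In general, Fourier inversion, Hölder's inequality and (1) give
$$c_{j,\infty}\lesssim|U_j|,\qquad c_{j,p}\lesssim c_{j,\infty}^{1-1/p},\qquad c_{j,\infty}\lesssim2^{j/p}c_{j,p}. \tag{6}$$
With Lemma 2.3, this proves the first part of (i), and the lower bound and the last assertion in (ii).

Suppose that $l_j>0$, and let $\xi$ be the center of the corresponding interval. Fix a nonzero Schwartz function $V$ with spectrum in $(-1/2,1/2)$. The function $v(x)=e^{i\xi x}l_jV(l_jx)$ satisfies $v*\mu=0$, $\|v\|_1\sim1$ and $\|v\|_p\sim l_j^{1-1/p}$. Taking real and imaginary parts gives
$$l_j^{1-1/p}\lesssim c_{j-1,p}+c_{j,p}+c_{j+1,p}.$$
This proves the second part of (i) and the upper bound in (ii).

For $0\le\gamma<\infty$, Lemma 2.4 gives a noise whose transform vanishes exactly on $\pm\bigcup_{k\ge1}[3\cdot2^k,\,3\cdot2^k+2^{-k\gamma}]$. Both bounds in (ii) then equal $(1-1/p)\gamma$. The value $\infty$ is attained by (i).

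For (iii) we average dilates of a periodic bump, a device familiar from Kaufman's construction [14]. Fix $j\ge1$ and choose $N$ so large that
$$\frac2N\sup_x\sum_{n\in\mathbb Z}|\Psi_j(x+n)|\le2^{-j^2}.$$
Let $\theta(t)=\sum_k\theta_ke^{ikt}$ be smooth, even and nonnegative, with $\theta_0=1$ and support in $[-\delta,\delta]+2\pi\mathbb Z$. Then $|\theta_k|\le1$. Choose an integer $L\ge1$ with $\sum_{|k|>L}|\theta_k|\le1$, and put
$$q_i=(L+1)^i,\qquad\Theta(t)=\frac1N\sum_{i=1}^N\theta(q_it).$$
The set $O_j=\{2^{j-1}<|t|<2^{j+1},\ \Theta(t)\ne0\}$ is open and symmetric. Its closure has measure at most $C2^jN\delta$, which is less than $2^{-j-2}\eta$ for small $\delta$.

The function $\Gamma_j$ with transform $\widehat\Psi_j\Theta$ equals
$$\Gamma_j=\Psi_j+\frac1N\sum_{n\ne0}b_n\Psi_j(\cdot+n),\qquad b_n=\sum_{(i,k):\ kq_i=n}\theta_k.$$
For $n\ne0$, at most one term of $b_n$ has $|k|\le L$, and the other terms have distinct $k$. Thus $|b_n|\le2$ and $\|\Gamma_j-\Psi_j\|_\infty\le2^{-j^2}$.

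By Lemma 2.4, choose $\mu$ with $\{\widehat\mu\ne0\}=(-\eta/4,\eta/4)\cup\bigcup_jO_j$. The union is locally finite, so its closure has measure less than $\eta$. If $m*\mu=0$, then $\Gamma_j*m=0$, and hence $\|D_jm\|_\infty\le2^{-j^2}\|m\|$. Now apply (6) and Lemma 2.3. □

**Corollary 3.1.** *If $\widehat\mu$ vanishes on no interval, the estimator of Theorem 3.1 is pseudo-consistent for every density, whatever the value of $s_p^*\in[0,\infty]$. This applies under* (C), *and to Gaussian and uniform noise.*

For light-tailed densities the restriction imposed by $r_p(\mu)$ disappears, and the noise need not be fully known. Choose increasing integers $n_j$ with $\log n_j\ge4G(2^{j^2})^2$. With $P_n$ as in Section 2, put
$$\widetilde s_{n,p}=L_j(\|D_jP_{n_j}\|_p)\quad\text{for }n_j\le n<n_{j+1}.$$
This estimator depends only on $\mu$, $G$ and $p$.

**Theorem 3.3.** *Let $\mu$ be any known law, and let $\nu\in\mathcal N$ be unknown. Let $f$ be a density with $\int e^{|x|^q}f(x)\,dx<\infty$ for some $q>2$. If $Y_1,Y_2,\dots$ are i.i.d. with law $f*\mu*\nu$, then almost surely*
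$$\liminf_{n\to\infty}\widetilde s_{n,p}=s_p^*(f)\quad\text{for all }1\le p\le\infty.$$
*The lower limit is a limit for every $p$ such that $f$ is $p$-regular.*

*Proof.* Let $P$ be the centered translate of $f$, and move the mean of $f$ into $\nu$. The resulting pair lies in some $\mathcal P_K\times\mathcal N_K$, and $\|D_jP\|_p=\|D_jf\|_p$. Apply Lemma 2.7 with $n=n_j$ and $S=2^{j^2/(7K)}$. By the Borel–Cantelli lemma, almost surely
$$\|D_j(P_{n_j}-P)\|_p\le C4^j2^{-j^2/(14K^2)}$$
for all large $j$ and all $p$. Lemma 2.1 with $r=\infty$ and formula (2) complete the proof. □

Taking $\nu=\delta_0$ shows that, for compactly supported densities, condition (C) can simply be deleted. Lemma 2.2(ii) gives the following example.

**Corollary 3.2.** *If $f$ is a piecewise-smooth density as in Lemma 2.2(ii), then $\widetilde s_{n,p}\to m+1/p$ almost surely, for every known $\mu$ and every unknown $\nu\in\mathcal N$.*

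Next we examine the hypotheses of Theorem 3.3.

**Theorem 3.4.** *Fix $p$ and let $\mu=\delta_0$. No estimator is pseudo-consistent over the model of Theorem 3.3 after any one of the following changes.*

(i) *The value $q=2$ is allowed.*

(ii) *A certain single law is added to $\mathcal N$. Its transform is a Gaussian times a quadratic polynomial, with exactly one zero in $\mathbb H$. This zero may be prescribed arbitrarily.*

(iii) *The bound on $|\Lambda|$ is omitted from the definition of $\mathcal N$.*

*In* (ii) *and* (iii) *the failure occurs already for compactly supported densities.*

*Proof.* (i) Let $\nu$ be Gaussian with variance $1/4$. The pairs $(g_1,\nu)$ and $(g_1*\nu,\delta_0)$ give the same observations. Their smoothness parameters are $1$ and $\infty$.

(ii) Let the zero be $a+ib$ with $a>0$. The symbol of $\mathcal L=(d/dx+b)^2+a^2$ vanishes exactly at $\pm a+ib$. Put
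$$u(x)=e^{-bx}\sin^3(ax/3)\,\mathbf 1_{[0,3\pi/a]}(x),\qquad\phi(x)=e^{-a^2x^2/2}.$$
Then
$$\mathcal Lu=\tfrac23a^2e^{-bx}\sin(ax/3)\,\mathbf 1_{[0,3\pi/a]}\ge0,\qquad\mathcal L\phi=(b-a^2x)^2\phi\ge0.$$
Also $(\mathcal Lu)*\phi=u*(\mathcal L\phi)$, and this identity persists when the four functions are normalized to densities. By Lemma 2.2(ii), $s_p^*(u)=3+1/p$ and $s_p^*(\mathcal Lu)=1+1/p$. The law to be added is the normalized $\mathcal L\phi$.

(iii) We use a nested construction, in the spirit of the impossibility arguments of [6]. Suppose that $\widehat s_n$ is pseudo-consistent. Write $[f]=\sup_{j\ge0}2^j\|D_jf\|_p$. Convolution with a law does not increase $[f]$.

Let $e_b$ be the exponential law with rate $b$. For $l>0$ we have $e_b=\tau*\pi$, where $\tau$ is $e_b$ conditioned on $[0,l]$ and $\pi$ is geometric on $\{0,l,2l,\dots\}$. The law $\pi$ is compound Poisson with Lévy measure $\sum_{m\ge1}m^{-1}e^{-blm}\delta_{lm}$. The density $\tau$ has bounded variation, so $[g_{1/2}*\tau]<\infty$ by (1).

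Start with $f_1=g_1$, $\nu_1=\delta_0$ and $\eta_1=1$. Given $f_k,\nu_k,\eta_k$, take $l=2^{-k}$. Choose $b\ge k2^k$ with $\|f_k*e_b-f_k\|\le\eta_k$. Then choose $0<\epsilon\le\eta_k$ with $\epsilon[g_{1/2}*\tau]\le2^{-k}$. Put
$$h_k=(1-\epsilon)f_k+\epsilon g_{1/2},\qquad\rho_k=h_k*e_b*\nu_k.$$
Then $\|\rho_k-f_k*\nu_k\|\le3\eta_k$ and $s_p^*(h_k)=1/2$, and the noise $e_b*\nu_k$ is admissible. Hence there is $N_k\ge k$ such that
$$A_k=\Big\{\min_{k\le n\le N_k}\widehat s_n<3/4\Big\}$$
has probability at least $1-2^{-k}$ under $\rho_k$. Define
$$\eta_{k+1}=\min\{\eta_k/2,\,2^{-k}/N_k\},\qquad f_{k+1}=h_k*\tau,\qquad\nu_{k+1}=\nu_k*\pi'.$$
Here $\pi'$ keeps finitely many atoms of the Lévy measure of $\pi$, enough to make $\|\pi'-\pi\|\le\eta_{k+1}$.

It follows that $\|f_{k+1}*\nu_{k+1}-\rho_k\|\le\eta_{k+1}$ and $\|\rho_{k+1}-\rho_k\|\le4\eta_{k+1}$. So $\rho_k$ converges to a law $\rho$ with $\|\rho-\rho_k\|\le8\eta_{k+1}$.

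The $f_k$ are supported in $[0,3]$ and satisfy $[f_{k+1}]\le[f_k]+2^{-k}$. A subsequence converges weakly to a law $f$ with $[f]<\infty$. Since $\sum_{j\ge0}\|D_jf\|_p<\infty$, this law has a density, and $s_p^*(f)\ge1$.

For fixed $y\ge0$ and large $k$, the Lévy measure added at step $k$ gives $e^{yx}$ an integral of at most $\sum_{m\ge1}e^{-km/2}$. Thus $\nu_k$ converges to a compound Poisson law $\nu$ whose Lévy measure has all exponential moments. Its exponent is entire, so $\nu$ is admissible, and $\rho=f*\nu$.

Under $\rho$, the event $A_k$ has probability at least $1-2^{-k}-8N_k\eta_{k+1}\ge1-9\cdot2^{-k}$. Therefore $\liminf\widehat s_n\le3/4<s_p^*(f)$ almost surely, a contradiction. □

In case (iii) the parameter is still identifiable, since any two admissible noises lie in $\mathcal N$ for a suitable $G$. For a known noise, Theorem 3.1 shows that identifiability on $\{0<s_p^*<r\}$ already implies estimability.

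Finally, we measure the cost of not knowing the noise under a self-similarity condition of the type used in [12]. Let $\mathcal F(K,A,r)$ consist of the densities $f\in\mathcal P_K$ such that, for some $s\in(0,r]$,
$$A^{-1}2^{-js}\le\|D_jf\|_p\le A2^{-js}\quad\text{for all }j\ge0.$$

**Theorem 3.5.** *Let $G(T)=T$. Fix $p$, $0<r<\infty$ and any known law $\mu$. For all sufficiently large fixed $K$ and $A$, as $n\to\infty$,*
$$\inf_{\widehat s}\ \sup_{f\in\mathcal F(K,A,r),\ \nu\in\mathcal N_K}\mathbb E\,|\widehat s(Y_1,\dots,Y_n)-s_p^*(f)|\sim\frac1{\log\log n},$$
*where the $Y_l$ have law $f*\mu*\nu$. The lower bound remains true if $\nu$ is restricted to point masses and translates of gamma laws.*

*Proof.* For the upper bound, use Lemma 2.7 with $S=(\frac14\log n)^{1/(14K)}$. Take $j=\lfloor c\log\log n\rfloor$ with $c$ small. For large $n$, the error in that lemma is at most $2^{-jr}/(2A)$. Then $r\wedge L_j(\|D_jP_n\|_p)$ is within $\log_2(2A)/j$ of $s_p^*(f)$. The exceptional event contributes at most $4rne^{-n^{1/3}/4}$.

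For the lower bound, let $s=r/2$, $b=8\log n$ and $\alpha=1/\log b$, with $n$ large. Let $\gamma$ be the gamma density with $\widehat\gamma(t)=(1+it/b)^{-\alpha}$. Put $\theta=(1-\chi)\gamma$, and let $\gamma_0$ be the normalization of $\gamma-\theta$. Then
$$\|\theta\|_1+\|\theta'\|_1+\|\gamma-\gamma_0\|_1\lesssim e^{-b/2}=n^{-4}.$$

For $j\ge0$ and $1/4\le|t|\le4$, the multiplier $m_j(t)=2^{j\alpha}\widehat\gamma(2^jt)=(2^{-j}+it/b)^{-\alpha}$ satisfies
$$1/5\le|m_j|\le4e,\qquad|m_j'|\le4|m_j|.$$
Multiply $m_j$ and $1/m_j$ by a fixed smooth cutoff supported in this set and equal to $1$ on the spectrum of $\Psi$. The products are bounded in $W_2^1$, so their inverse transforms are bounded in $L^1$. Hence $\|D_j(g_s*\gamma)\|_p\sim2^{-j(s+\alpha)}$. By (1), $\|D_j(g_s*\theta)\|_p\lesssim n^{-4}2^{-j(s+1)}$. Consequently
$$\|D_j(g_s*\gamma_0)\|_p\sim2^{-j(s+\alpha)},$$
uniformly in $j\ge0$ and large $n$.

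Consider the pairs $(g_s,\gamma)$ and $(g_s*\gamma_0,\delta_0)$. In each, center the density and move its mean into the noise. Both densities are supported in $[-4,4]$, so they lie in $\mathcal F(K,A,r)$ for large $K$ and $A$. On $\mathbb H_T$ we have $1/(Tb)\le|1+iz/b|\le2T$, and so $\alpha|\log(1+iz/b)|\le\pi+1+\log(2T)$. Thus both noises lie in $\mathcal N_K$ for a $K$ independent of $n$.

The two laws of the sample are at total variation distance $O(n^{-3})$, while the smoothness parameters differ by $\alpha\sim1/\log\log n$. Le Cam's two-point inequality gives the lower bound. □

**Remark 3.1.** The gain over [21] lies in the range of densities and noises. Theorem 3.1 gives no rate, and our estimators search over countable sets with no claim of computational efficiency. When the noise is known and satisfies (C), the linear estimator of [21] needs only polynomially many observations in $2^j$, and we do not improve that sample size. The noises in the lower bound of Theorem 3.5 satisfy (C) with $C=d=1$. Thus condition (C) does not prevent the rate $1/\log\log n$ once the noise is unknown.
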